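# A Cube-Root Law for Surrogate Accuracy in Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurate a surrogate fitness function must be if a genetic algorithm is to behave on it, for a whole run, as it does on the true fitness. The algorithms are real-coded, with proportional selection, any masked crossover, any fixed population size $K\ge2$, and Gaussian mutation of small strength $\sigma$. The critical accuracy is $\sigma^{1/3}$. Every error that is uniformly $o(\sigma^{1/3})$, however irregular, leaves the limiting dynamics unchanged, and this holds for a general class of smooth optimizers. Errors of order $\sigma^{1/3}$ can make the population follow any prescribed Lipschitz vector field. With error $\varepsilon$, the worst-case optimization time is $\sigma^{-2}\exp(\Theta(\varepsilon^3/\sigma))$ up to constant factors. The same law governs every proper convex combination of two logistic annealers with different temperatures, although each annealer alone tolerates errors of constant size.

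**Categories and Subject Descriptors**

G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: Markov processes

**Keywords**

Genetic algorithms, surrogate fitness, continuity of optimizers, convex combinations, runtime analysis, homogenization

## 1. INTRODUCTION AND MOTIVATION

Expensive fitness functions are often replaced by cheaper surrogates [9]. Lockett and Miikkulainen [13] sought a general justification for this practice. They placed all iterative optimizers in one convex set, proved that genetic algorithms with proportional selection depend continuously on the fitness, and argued that surrogates should therefore preserve performance. Their continuity concerns a single step and carries no rate. It leaves open how accurate a surrogate has to be over a run long enough to solve the problem.

With mutation strength $\sigma$, such a run lasts about $\sigma^{-2}$ generations. Adding up one-step errors shows that accuracy $o(\sigma^2)$ suffices, and adding up relative entropies improves this to $o(\sigma)$. General perturbation bounds for Markov chains work on these same scales, since they require errors below the inverse mixing time [16] or, in special cases, its square root [12]. Much stronger robustness is known for reversible methods such as the Metropolis algorithm [1, 8, 14], but the arguments rely on detailed balance, which genetic algorithms lack.

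This paper finds the exact scale and draws three conclusions. First, accuracy $o(\sigma^{1/3})$ suffices for every smooth optimizer, with no regularity assumption on the error (Theorem 5.4). Second, at accuracy $O(\sigma^{1/3})$ a static surrogate can make a genetic algorithm optimize an unrelated function, maximize instead of minimize, or travel in circles (Theorem 6.5). Third, the worst-case expected optimization time $T^*$ at accuracy $\varepsilon$ satisfies
$$c\,\sigma^{-2}e^{c\varepsilon^3/\sigma}\le T^*\le C\sigma^{-2}e^{C\varepsilon^3/\sigma}$$
(Theorem 7.1). These bounds also hold at every interior point of the segment between two annealers, while $T^*=O(\sigma^{-2})$ at its endpoints. Thus the convex blending proposed in [13] can destroy tolerance to surrogates.

Several ingredients have precedents. Diffusion descriptions of a population on a smooth landscape go back to Lande [11]; see [18] for a recent one in optimization. Correctors come from homogenization [2], and expansions of a speed in the strength of the disorder appear in [17]. Directed motion in periodic landscapes is the subject of ratchet theory [15]. The mechanism in Section 6.2 adapts the position-dependent temperature of Büttiker and Landauer [3, 10], and the one in Section 6.3 is related to Parrondo's paradox [7]. The main new step is a cubic bound on the drift that holds uniformly over all bounded errors (Proposition 5.3).

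## 2. THE SURROGATE PROBLEM

The search domain is the torus $X=\mathbb R^d/\mathbb Z^d$, with $d\ge1$. Functions on $X$ are identified with periodic functions on $\mathbb R^d$, and runs are lifted to $\mathbb R^d$. The true fitness $f\in C^2(X)$ is to be minimized. A *surrogate of accuracy* $\varepsilon$ is any Borel function $\tilde f$ on $X$ with $\|\tilde f-f\|\le\varepsilon$, where $\|\cdot\|$ is the supremum norm. The optimizer sees only $\tilde f$.

A *target* is a nonempty open set $\Omega\subset X$ that is not dense. The typical example is $\{f<\min f+\delta\}$ for nonconstant $f$ and small $\delta$. Let $T$ be the first generation that contains a point of $\Omega$, when the starting point is uniform on $X$. The worst-case optimization time is
$$T^*(\sigma,\varepsilon)=\sup_{\|\tilde f-f\|\le\varepsilon}E[T].$$

## 3. SMOOTH OPTIMIZERS

### 3.1 Plans

Selection and masked crossover together decide where each coordinate of each child comes from. A *plan* $\theta$ records this decision. It assigns a donor $\theta(i,j)\in\{1,\dots,K\}$ to coordinate $j$ of child $i$, and a mutation factor $m_\theta(i)\ge0$ to child $i$.

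Fix a finite set of plans. Given a population $x_1,\dots,x_K$ with fitness vector $u\in\mathbb R^K$, the optimizer draws plan $\theta$ with probability $s_\theta(u)>0$ and forms the next population
$$x'_{i,j}=x_{\theta(i,j),j}+\sigma\,m_\theta(i)\,\xi_{i,j},$$
where the $\xi_{i,j}$ are independent standard Gaussians.

*Definition 1.* Such an optimizer is *smooth* if

- (S1) $s_\theta(u)$ is unchanged when one constant is added to all entries of $u$;
- (S2) each $\log s_\theta$ is $C^4$, with bounded derivatives of orders one to four;
- (S3) some plan $\theta^*$ has a single donor $i^*$ for all coordinates of all children, and $m_{\theta^*}(i^*)>0$.

A run from the starting point $x_0$ has first population $x_0+\sigma m_{\theta^*}(i)\xi_i$, $1\le i\le K$.

Condition (S2) is equivalent to $|\partial^\alpha s_\theta|\le Cs_\theta$ for $|\alpha|\le4$. It is therefore preserved by products and by positive linear combinations, which verifies it in both examples below.

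### 3.2 Example: Genetic Algorithms

Let $K\ge2$. Each child independently draws two parents, each with probabilities $p_i\propto e^{-u_i}$. It combines them with an independent crossover mask from any fixed distribution and is mutated with factor $1$. Denote this optimizer by $\mathcal{GA}$. It is the real-coded genetic algorithm shown to be continuous in [13], and it includes uniform, multipoint and vacuous crossover. Roulette wheel selection with positive weights $g(x)$ is the case $f=-\log g$, where $\varepsilon$ measures relative error.

### 3.3 Example: Annealers and Their Convex Combinations

Let $K=2$, with a current point and a proposal. Both children copy the proposal with probability $A(u_2-u_1)$, and otherwise both copy the current point. The mutation factors are $0$ and $1$, and $\theta^*$ is acceptance. The annealer $\mathcal{SA}_\beta$ at inverse temperature $\beta>0$ uses the logistic rule $A_\beta(\Delta)=1/(1+e^{\beta\Delta})$. The convex combination $\alpha\mathcal{SA}_{\beta_1}+(1-\alpha)\mathcal{SA}_{\beta_2}$, in the sense of [13], uses $\alpha A_{\beta_1}+(1-\alpha)A_{\beta_2}$. It is *proper* if $0<\alpha<1$ and $\beta_1\ne\beta_2$.

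### 3.4 Notation and Conventions

Throughout, $\sigma\le1$. Positive constants $c,C$ may depend on the optimizer (hence on $K$ and $d$), on $f$, and on other fixed data such as $\Omega$. They never depend on $\sigma$, $\varepsilon$ or the surrogate. Write $\langle w\rangle=1+|w|$ and $D_w\varphi(z)=\varphi(z+w)-\varphi(z)$, and define
$$[\varphi]=\sup_y\frac{\|D_y\varphi\|}{\langle y\rangle},\qquad [\varphi]_*=\sup_{w,y}\frac{\|D_wD_y\varphi\|}{\langle w\rangle^{2/3}\langle y\rangle}.$$
The identity map of $\mathbb R^d$ is denoted by $\chi_0$. Note that $[\chi_0]\le1$ and $[\chi_0]_*=0$.

## 4. THE FOUNDER CHAIN

This section reduces the population to a single moving point. Positions are measured in units of $\sigma$, so that the optimizer sees $F(z)=f(\sigma z)+h(z)$, where $h$ is the error.

### 4.1 Cycles

Whenever $\theta^*$ is drawn, the future depends only on the position of member $i^*$, which is called a *founder*. The successive founders $Z_0=x_0/\sigma,Z_1,Z_2,\dots$ form a Markov chain, and the generations from one founder to the next form a *cycle*.

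A cycle is described by the Gaussian arrays $\xi_1,\dots,\xi_\tau$ that create its generations and the plans $\theta_1,\dots,\theta_\tau$ drawn after evaluating them. Here $\tau$ is the first $t$ with $\theta_t=\theta^*$. For $a=(t,i)$, let $w_a$ be the offset of member $i$ of generation $t$ from the old founder. The founder moves by $y=w_{(\tau,i^*)}$. Both $\tau$ and all $|w_a|$ are at most $Cr$, where $r=\sum_{t\le\tau}(1+|\xi_t|)$.

Let $\mathbf E$ denote expectation under the *neutral law*, for which $F=0$. Under this law the plans are independent of the Gaussians. Negating all the Gaussians preserves the law and the plans, and negates all offsets. This property will be called *mirror symmetry*.

For bounded $F$, the law of a cycle from $z$ has density $\Lambda_F(z)=\Lambda\big((F(z+w_a))_a\big)$ with respect to the neutral law, where
$$\Lambda(u)=\prod_{t\le\tau}\frac{s_{\theta_t}(u_{(t,1)},\dots,u_{(t,K)})}{s_{\theta_t}(0)}.$$
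The Taylor coefficients $c_{a_1\dots a_k}=\partial_{a_1}\cdots\partial_{a_k}\Lambda(0)/k!$ depend only on the plans. Put
$$\Lambda_k(z)=\sum_{a_1,\dots,a_k} c_{a_1\dots a_k}\,h(z+w_{a_1})\cdots h(z+w_{a_k}).$$
A random variable $\Xi$ is said to be $\mathcal O(\delta)$ if $\mathbf E[|\Xi|r^q]\le C_q\delta$ for every $q\ge0$, uniformly in $z$.

**LEMMA 4.1.** *Let $F,F'$ be bounded by a fixed constant, and let $\|h\|\le\varepsilon\le1$. Then:*

1. *$\mathbf E[\Lambda_F(z)e^{cr}]\le C$.*
2. *If $|F(z+w)-F'(z+w)|\le\delta\langle w\rangle$ for all $w$, then $\Lambda_F(z)-\Lambda_{F'}(z)=\mathcal O(\delta)$.*
3. *$\Lambda_h=1+\sum_{j=1}^{k-1}\Lambda_j+\mathcal O(\varepsilon^k)$ for $1\le k\le4$, and $\Lambda_j=\mathcal O(\varepsilon^j)$.*
4. *$\Lambda_{f(\sigma\cdot)+h}(z)=\Lambda_h(z)+\sigma\nabla f(\sigma z)\cdot\sum_ac_aw_a+\mathcal O(\sigma\varepsilon+\sigma^2)$.*

PROOF. On fitness $F$, each plan equals $\theta^*$ with conditional probability bounded below, so $\tau$ has a geometric tail. By Cauchy–Schwarz, the expectation in part 1 is at most $\sum_nP(\tau=n)^{1/2}(Ee^{2c(1+|\xi_1|)})^{n/2}$, which is bounded for small $c$.

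By (S2), the absolute values of all derivatives of $\Lambda$ of order $k\le4$ sum to at most $C\tau^k\Lambda$. Parts 2 and 3 follow from Taylor's formula with integral remainder. Each intermediate argument of $\Lambda$ comes from a bounded fitness function, so part 1 controls the remainder.

For part 4, (S1) allows $f(\sigma\cdot)$ to be replaced by $g=f(\sigma\cdot)-f(\sigma z)$. Then
$$\Lambda_{h+g}-\Lambda_h=\int_0^1\sum_a(\partial_a\Lambda)_{h+tg}\;g(z+w_a)\,dt.$$
Since $|g(z+w_a)|\le C\sigma r$, a second use of Taylor's formula replaces $(\partial_a\Lambda)_{h+tg}$ by $c_a$ at a cost of $\mathcal O(\sigma(\varepsilon+\sigma))$. Finally, $g(z+w_a)=\sigma\nabla f(\sigma z)\cdot w_a+O(\sigma^2r^2)$. □

The following operators and matrices are used throughout:
$$Q\varphi(z)=\mathbf E\,\varphi(z+y),\qquad V_k\varphi(z)=\mathbf E[\Lambda_k(z)D_y\varphi(z)],$$
$$\bar\tau=\mathbf E\tau,\qquad \bar\tau\,\Sigma=\mathbf E[yy^{\mathsf T}],\qquad \bar\tau M=-\mathbf E\sum_ac_a\,y\,w_a^{\mathsf T}.$$
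Cycles of length one have positive probability, so $\Sigma$ is positive definite by (S3).

### 4.2 Correctors

*Definition 2.* A family of runs from $x_0$, indexed by $\sigma\to0$, *has limiting drift* $\mathbf b$ if the first member of generation $1+\lfloor t/\sigma^2\rfloor$ converges in law, as a process in $t$, to the solution of
$$dx_t=\mathbf b(x_t)\,dt+\Sigma^{1/2}dB_t,$$
and the diameter of the population tends to zero in probability, uniformly on bounded intervals of $t$. Here $B$ is standard Brownian motion.

The error moves the founder by order $\varepsilon$ per cycle, but most of this motion cancels over time. A change of coordinates exposes the cancellation.

*Definition 3.* A *corrector* is a bounded Borel map $\chi:\mathbb R^d\to\mathbb R^d$. Its *residual* for the error $h$ is
$$v(z)=\mathbf E[\Lambda_h(z)\,D_y(\chi_0+\chi)(z)].$$

**LEMMA 4.2.** *Let $\|h\|\le\varepsilon\le1$ and $[\chi]\le1$, and put $\eta=\varepsilon+\sigma+[\chi]$. On fitness $f(\sigma\cdot)+h$, let $U_n=\sigma(Z_n+\chi(Z_n))$ and $\Delta U=U_{n+1}-U_n$. Then $|\Delta U|\le C\sigma r$ and, conditionally on the first $n$ cycles,*
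$$E[\Delta U]=\sigma v(Z_n)-\sigma^2\bar\tau M\nabla f(\sigma Z_n)+O(\sigma^2\eta),$$
$$E[\Delta U\Delta U^{\mathsf T}]=\sigma^2\bar\tau\Sigma+O(\sigma^2\eta),\qquad E[\tau]=\bar\tau+O(\eta).$$
*Suppose further that, as $\sigma\to0$, one has $\eta\to0$, $\sigma\|\chi\|\to0$, and $v(z)=\sigma\bar\tau\,\mathbf b_0(\sigma z)+o(\sigma)$ uniformly, for a Lipschitz field $\mathbf b_0$ on $X$. Then the runs have limiting drift $\mathbf b_0-M\nabla f$.*

PROOF. One has $\Delta U=\sigma(y+D_y\chi(Z_n))$. The first estimate follows from part 4 of Lemma 4.1, and the others from $\Lambda_{f(\sigma\cdot)+h}=1+\mathcal O(\varepsilon+\sigma)$.

Under the further assumptions, the conditional mean and covariance of $\Delta U$, divided by $\sigma^2\bar\tau$, differ uniformly by $o(1)$ from $(\mathbf b_0-M\nabla f)(U_n)$ and $\Sigma$. The conditional third absolute moments are $O(\sigma^3)$. The limiting equation has Lipschitz coefficients, so these conditions give convergence of $U_{\lfloor t/(\sigma^2\bar\tau)\rfloor}$ to its solution by the diffusion approximation theorem [5, Chapter 7, Theorem 4.1].

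The number of generations in $n$ cycles is $n(\bar\tau+o(1))$ plus a martingale of variance $O(n)$. Doob's inequality therefore allows cycles to be exchanged for generations. By part 1 of Lemma 4.1, the largest $\sigma r$ among $O(\sigma^{-2})$ cycles tends to zero in probability. Hence all members stay within $o(1)$ of $U_n$. □

### 4.3 The Constants of the Genetic Algorithm

The matrix $M$ will be needed for a noisy version of $\mathcal{GA}$ as well. Let $\zeta$ be $\sqrt2$ times the cosine of a uniform angle, so that $E\zeta=E\zeta^3=0$ and $E\zeta^2=1$. Let $\mathcal{GA}_\nu$ add an independent copy of $\sqrt\nu\,\zeta$ to each fitness value in each generation. Averaging over the noise shows that $\mathcal{GA}_\nu$ is a smooth optimizer. The next calculation is the classical link between unequal offspring numbers and effective population size [4].

**LEMMA 4.3.** *For $\mathcal{GA}_\nu$, one has $\Sigma=I$ and $M=M_\nu I$, where $M_\nu=(K-1)(1-\nu)+o(\nu)$ as $\nu\to0$. In particular, $M=(K-1)I$ for $\mathcal{GA}$.*

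PROOF. Work under the neutral law of $\mathcal{GA}_\nu$. Given the plans, different coordinates are independent, and each coordinate of $y$ is a sum of $\tau$ independent standard Gaussians. So $\Sigma=I$ and $M$ is diagonal. Fix one coordinate and drop its index.

Given the noise, the children copy this coordinate independently, from member $i$ with probability $p_i\propto e^{-\sqrt\nu\zeta_i}$. Put $q=E\sum_ip_i^2$. Let $\bar w_t$ be the mean of generation $t$, and $\Delta_t$ the mean squared difference between distinct members. Let $\bar w'_t$ and $\Delta'_t$ be the same quantities for the values copied by $\theta_t$, before mutation.

The sequence $0,\bar w_1,\bar w'_1,\bar w_2,\dots$ is a martingale ending at $\bar w'_\tau=y$. Also $\sum_ac_aw_a=\sum_{t\le\tau}S_t$, where $S_t=\sum_iw_{(t,i)}\partial_i\log s_{\theta_t}(0)$ is a martingale difference at the step where $\theta_t$ is drawn. The conditional covariance of $\bar w'_t$ and $S_t$ is the derivative at $\lambda=0$ of the mean of $\bar w'_t$ under fitness values $\lambda w_{(t,i)}$. It equals
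$$-\tfrac12\sum_{i\ne k}E[p_ip_k]\,(w_{(t,i)}-w_{(t,k)})^2=-\tfrac12(1-q)\Delta_t.$$
Thus $\bar\tau M_\nu=\frac12(1-q)H$, where $H=\mathbf E\sum_{t\le\tau}\Delta_t$.

The conditional mean of $\Delta'_t$ is $(1-q)\Delta_t$, and that of $\Delta_t$ is $\Delta'_{t-1}+2$. Since $\Delta'_0=\Delta'_\tau=0$, summation gives $H=(1-q)H+2\bar\tau$. Hence $M_\nu=1/q-1$. Finally,
$$q=\frac1K+E\sum_i\Big(p_i-\frac1K\Big)^2=\frac1K+\frac{(K-1)\nu}{K^2}+o(\nu).\qquad\square$$

## 5. A CUBIC SPEED LIMIT

By Lemma 4.2, an error is harmless if it has a small corrector with residual $o(\sigma)$. This section constructs a corrector with residual $O(\varepsilon^3)$ for every error of size $\varepsilon$.

### 5.1 Smoothing by the Neutral Walk

For a convolution operator $Ng(z)=\int g(z+x)\,k(dx)$, put $|N|_s=\int\langle x\rangle^s|k|(dx)$.

**LEMMA 5.1.** *For $0\le s\le1$, $1\le j\le3$ and $n\ge0$,*
$$|D_{w_1}\cdots D_{w_j}Q^n|_s\le C(1+n)^{(s-j)/2}\prod_i\langle w_i\rangle^{1+s}.$$

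PROOF. The case $n=0$ is immediate. Otherwise, condition on the plans of $n$ neutral cycles, and let $t_n$ be their total length. The displacement is then a centered Gaussian with covariance at most $Ct_nI$.

Outside an event of probability $e^{-cn}$, a fixed fraction of the cycles have length one. By (S3), the Gaussian then has $\mathcal N(0,cnI)$ as a convolution factor. Apply the differences to this factor, writing each as an integral of a directional derivative. The result has $|\cdot|_s$ at most
$$Cn^{-j/2}\Big(\sqrt n+\sum_i|w_i|\Big)^s\prod_i|w_i|.$$
The other factor has $|\cdot|_s\le Ct_n^{s/2}$. Now use $|NN'|_s\le|N|_s|N'|_0+|N|_0|N'|_s$ and $\mathbf Et_n=n\bar\tau$.

On the exceptional event, use the trivial bound $C(\sqrt{t_n}+\sum_i|w_i|)^s$ and Cauchy–Schwarz. □

Fix a small $\varepsilon$, and define
$$\ell=\log(1/\varepsilon),\qquad n_0=\lceil\varepsilon^{-4}\rceil,\qquad R=\sum_{n<n_0}Q^n,\qquad \|g\|_{-s}=\sup_{n\ge0}(1+n)^{s/2}\|Q^ng\|.$$
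Taking geometric means of Lemma 5.1, with $s=0$, and the trivial bound $|D_wN|_0\le2|N|_0$ gives
$$\|D_wg\|_{-s}\le C\langle w\rangle^s\|g\|\qquad(0\le s\le1),\tag{1}$$
and also $|D_wD_yQ^n|_0\le C\langle w\rangle^{2/3}\langle y\rangle(1+n)^{-5/6}$.

Split each $Q^n$ in $R$ into two halves, one to receive the differences and one to act on $g$. Summing the powers $(1+n)^{-1/2}$, $(1+n)^{-1}$ and $(1+n)^{-7/6}$ yields, respectively,
$$\|Rg\|\le C\varepsilon^{-2}\|g\|_{-1},\qquad [Rg]\le C\ell\|g\|_{-1},\qquad [Rg]_*\le C\|g\|_{-2/3}.\tag{2}$$
Moreover,
$$\|(Q-I)Rg+g\|=\|Q^{n_0}g\|\le\varepsilon^2\|g\|_{-1}.\tag{3}$$

### 5.2 Mirror Images

The exponent three has a geometric source. A set of one or two points is a translate of its own mirror image, whereas a set of three points usually is not. Terms of first and second order in $h$ can therefore be written as differences, which the neutral walk averages out.

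**LEMMA 5.2.** *Let $k\in\{1,2\}$, let $\|h\|\le\varepsilon$, and let*
$$V\varphi(z)=\int h(z+w_1)\cdots h(z+w_k)\,D_y\varphi(z+x)\;\mu(dw,dx,dy),$$
*where the signed measure $\mu$ is invariant under negation of all its variables. Suppose that $|\mu|_s=\int\langle y\rangle(1+|w|+|x|+|y|)^s\,d|\mu|$ is finite for $s=1$. Then $V=J+L$ for linear operators satisfying*
$$\|J\varphi\|_{-s}\le C\varepsilon^k|\mu|_s[\varphi]\quad(0\le s\le1),\qquad \|L\varphi\|\le C\varepsilon^k|\mu|_{2/3}[\varphi]_*.$$

PROOF. Let $H(z)=\prod_ih(z+w_i)$. Put $\rho=2w_1$ if $k=1$, and $\rho=w_1+w_2$ if $k=2$. In both cases $\prod_ih(z-w_i)=H(z-\rho)$. Averaging the integrand with its mirror image gives
$$V\varphi(z)=\tfrac12\int\big(H(z)D_y\varphi(z+x)-H(z-\rho)D_y\varphi(z-x-y)\big)\,d\mu.$$
Subtract and add $H(z-\rho)D_y\varphi(z+x-\rho)$. This splits $V$ into
$$J\varphi=-\tfrac12\int D_{-\rho}\big(H\cdot D_y\varphi(\cdot+x)\big)\,d\mu,$$
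$$L\varphi(z)=\tfrac12\int H(z-\rho)\,D_{2x+y-\rho}D_y\varphi(z-x-y)\,d\mu.$$
The bounds follow from (1) and the definition of $[\cdot]_*$. □

### 5.3 Construction of the Corrector

**PROPOSITION 5.3.** *For every smooth optimizer and all small $\varepsilon$, every Borel $h$ with $\|h\|\le\varepsilon$ has a corrector satisfying*
$$\|\chi\|\le C/\varepsilon,\qquad[\chi]\le C\varepsilon\log(1/\varepsilon),\qquad\|v\|\le C\varepsilon^3.$$

PROOF. By mirror symmetry, $V_1$ and $V_2$ have the form in Lemma 5.2, with $x=0$ and with measures $\mu_1,\mu_2$ that have all moments. Write $V_k=J_k+L_k$.

The composite operator $W=L_1RJ_1$ must be split in the same way, a step reminiscent of the commutator estimates in [6]. The formulas for $J$ and $L$ give
$$W\varphi(z)=-\tfrac14\iiint h(z-w)\,h(z+x+w')\,D_{y'}\varphi(z+x)\;k_{w,y,w'}(dx)\,\mu_1(dw,dy)\,\mu_1(dw',dy'),$$
where $k_{w,y,w'}$ is the kernel of $g\mapsto(D_{y-2w}D_yD_{-2w'}Rg)(\cdot-y)$. The kernel of $Q$ is symmetric, so negating $w,y,w'$ reflects $k_{w,y,w'}$. Hence $W$ has the form in Lemma 5.2 with two factors of $h$. By Lemma 5.1, its measure satisfies
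$$|\mu|_s\le C\sum_{n<n_0}(1+n)^{(s-3)/2}.$$
This is $O(1)$ for $s=2/3$ and $O(\ell)$ for $s=1$. Write $W=J_W+L_W$ and $\tilde J=J_2+J_W$. Then
$$\|J_1\varphi\|_{-1}\le C\varepsilon[\varphi],\qquad\|\tilde J\varphi\|_{-1}\le C\varepsilon^2\ell[\varphi],\qquad\|\tilde J\varphi\|_{-2/3}\le C\varepsilon^2[\varphi],\tag{4}$$
$$\|L_1\varphi\|\le C\varepsilon[\varphi]_*,\qquad\|L_2\varphi\|+\|L_W\varphi\|\le C\varepsilon^2[\varphi]_*.\tag{5}$$

Define $\chi_k=RG_k$ successively, where
$$G_1=J_1\chi_0,\qquad G_2=J_1\chi_1+\tilde J\chi_0,\qquad G_3=J_1\chi_2+\tilde J\chi_1.$$
By (2) and (4), $\|G_k\|_{-1}\le C\varepsilon^k\ell^{k-1}$ and $[\chi_k]\le C(\varepsilon\ell)^k$. Thus $\chi=\chi_1+\chi_2+\chi_3$ satisfies the first two claims.

Put $Y=\chi_0+\chi$. By Lemma 4.1,
$$v=(Q-I)Y+V_1Y+V_2Y+O(\varepsilon^3).$$
Mirror symmetry gives $(Q-I)\chi_0=0$, and (3) gives $(Q-I)\chi_k=-G_k+O(\varepsilon^3)$ for $k\ge1$. The terms $V_1\chi_3$, $V_2\chi_2$ and $V_2\chi_3$ are $O(\varepsilon^4\ell^3)$.

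For the remaining terms, note that $L_1,L_2,L_W$ vanish on $\chi_0$, and that
$$L_1\chi_1=W\chi_0=J_W\chi_0,\qquad L_1\chi_2=J_W\chi_1+L_W\chi_1+L_1R\tilde J\chi_0.$$
Therefore
$$V_1(\chi_0+\chi_1+\chi_2)+V_2(\chi_0+\chi_1)=G_1+G_2+G_3+L_1R\tilde J\chi_0+(L_2+L_W)\chi_1.$$
By (2) and (4), $[R\tilde J\chi_0]_*\le C\varepsilon^2$ and $[\chi_1]_*\le C\varepsilon$. So (5) bounds the last two terms by $C\varepsilon^3$. The $G_k$ cancel, leaving $v=O(\varepsilon^3)$. □

**THEOREM 5.4.** *Let a smooth optimizer run on Borel surrogates $f_\sigma$ with $\|f_\sigma-f\|=o(\sigma^{1/3})$. Then the runs have limiting drift $-M\nabla f$, just as on $f$ itself. For $\mathcal{GA}$, the limit is*
$$dx_t=-(K-1)\nabla f(x_t)\,dt+dB_t.$$

PROOF. Apply Proposition 5.3 with $\varepsilon=\max(\|f_\sigma-f\|,\sigma^{1/2})$. Then $[\chi]\to0$, $\sigma\|\chi\|\to0$ and $\|v\|=o(\sigma)$. Lemma 4.2 applies with $\mathbf b_0=0$, and Lemma 4.3 supplies the constants. □

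In particular, the best true fitness found within $t/\sigma^2$ generations has the same limiting law with and without the surrogate. The next section shows that the accuracy requirement cannot be relaxed.

## 6. STEERING BY SURROGATES

### 6.1 Periodic Errors

Let $\psi$ be a bounded Borel function with period $P$ in each coordinate, and let $\operatorname{av}$ denote the average over a period cell. By (S3), $Q$ satisfies Doeblin's condition on the cell, where it preserves the uniform law. Hence $R_Pg=\sum_{n\ge0}Q^n(g-\operatorname{av}g)$ converges in operator norm on bounded periodic functions.

Form $V_k$ with $\psi$ in place of $h$. In this section, define
$$G_k=\sum_{j=1}^kV_j\chi_{k-j},\qquad\chi_k=R_PG_k\qquad(k=1,2,3).$$
Since $(Q-I)\chi_k=\operatorname{av}G_k-G_k$, Lemma 4.1 shows that the corrector $\sum_{k=1}^3\varepsilon^k\chi_k$ for the error $\varepsilon\psi$ has residual $\sum_{k=1}^3\varepsilon^k\operatorname{av}G_k+O(\varepsilon^4)$.

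Now run the founder chain on the fitness $\varepsilon\psi$ alone. Summing over cycles shows that all limit points of $E[Z_n-Z_0]/n$ have this same expansion. Summing with the corrector of Proposition 5.3 shows that they are $O(\varepsilon^3)$. Hence $\operatorname{av}G_1=\operatorname{av}G_2=0$. With $\Gamma(\psi)=\operatorname{av}G_3/\bar\tau$, both the residual and the asymptotic speed per cycle equal
$$\varepsilon^3\bar\tau\,\Gamma(\psi)+O(\varepsilon^4),\tag{6}$$
uniformly for $\psi$ in bounded sets.

The map $\Gamma$ is a cubic form with values in $\mathbb R^d$. By its interpretation as a speed, it is unchanged when $\psi$ is translated or a constant is added. If $\psi$ depends only on $z_j$, reflecting the other coordinates shows that only the component $\Gamma_j(\psi)$ can be nonzero.

*Definition 4.* A smooth optimizer is a *ratchet* if there is a period $P$ such that, for every $j$, some real trigonometric polynomial $\psi(z_j)$ of period $P$ has $\Gamma(\psi)\ne0$.

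### 6.2 Genetic Algorithms Are Ratchets

A rapidly oscillating error acts like noise, and by Lemma 4.3 noise weakens selection. Placing such noise on one flank of each valley of a slow wave makes the population drift toward that side.

**PROPOSITION 6.1.** *$\mathcal{GA}$ is a ratchet for every $K\ge2$, every $d$ and every mask distribution.*

PROOF. Fix a coordinate $j$. In this proof $z,y,w_a,\chi_0$ and $\Gamma$ refer to that coordinate. For small $\kappa>0$ and a positive integer $N$, let
$$\psi_N(z)=g(z)+(1+\sin\kappa z)\sqrt2\cos(N\kappa z),\qquad g(z)=\cos\kappa z,$$
and put $S=(1+\sin\kappa z)^2$. The period is $P=2\pi/\kappa$. It suffices to show that
$$\lim_{N\to\infty}\Gamma(\psi_N)=-(K-1)\kappa+O(\kappa^3).\tag{7}$$

*The limit in $N$.* Every child is mutated, so given the plans the vector $(w_a)_a$ has a density, and $y$ is one of its entries. By the Riemann–Lebesgue lemma, the factors $\sqrt2\cos(N\kappa(z+w_a))$ in $V_k\varphi$ may be replaced in the limit by independent copies of $\zeta$. Let $V_k^g$ be the operators formed with $g$. For $\varphi$ bounded or equal to $\chi_0$, it follows that, boundedly and pointwise,
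$$V_1\varphi\to V_1^g\varphi,\qquad V_2\varphi\to V_2^g\varphi+V^S\varphi,\qquad V_3\varphi\to V_3^g\varphi+V^{gS}\varphi,$$
where
$$V^S\varphi(z)=\mathbf E\sum_bc_{bb}\,S(z+w_b)D_y\varphi(z),$$
$$V^{gS}\varphi(z)=3\,\mathbf E\sum_{a,b}c_{abb}\,g(z+w_a)S(z+w_b)D_y\varphi(z).$$
By dominated convergence, these limits persist when $\varphi$ is replaced by a sequence converging boundedly and pointwise to it, and $R_P$ preserves such convergence. Also $\Gamma(g)=0$, since $-g$ is a translate of $g$. Hence
$$\bar\tau\lim_N\Gamma(\psi_N)=\operatorname{av}\big(V^{gS}\chi_0+V^S\chi^g+V_1^g\chi^S\big),\tag{8}$$
where $\chi^g=R_PV_1^g\chi_0$ and $\chi^S=R_PV^S\chi_0$. The right side is a translation-invariant bilinear form in $(g,S)$. So $S$ may be replaced by its component at frequency $\kappa$, namely $2\sin\kappa z$.

*The expansion in $\kappa$.* Recall that $\bar\tau M_0=-\mathbf E\sum c_ayw_a$, and put $\bar\tau\delta=\mathbf E\sum c_{bb}yw_b$. By (S1), $\sum_ac_a=0$ and $\sum_ac_{abb}=0$. At frequency $\kappa$, the operator $I-Q$ multiplies by $\mathbf E(1-\cos\kappa y)=\bar\tau\kappa^2/2+O(\kappa^4)$. Mirror symmetry gives
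$$V_1^g\chi_0=-\sin\kappa z\;\mathbf E\sum c_ay\sin\kappa w_a,\qquad V^S\chi_0=2\cos\kappa z\;\mathbf E\sum c_{bb}y\sin\kappa w_b.$$
Therefore
$$\chi^g=\big(2M_0/\kappa+O(\kappa)\big)\sin\kappa z,\qquad\chi^S=\big(4\delta/\kappa+O(\kappa)\big)\cos\kappa z.$$
For $\varphi=\sin\kappa z$ or $\cos\kappa z$, and any offset $w$,
$$\operatorname{av}\big(\varphi(\cdot+w)D_y\varphi\big)=\tfrac12\big(\cos\kappa(y-w)-\cos\kappa w\big)=\tfrac{\kappa^2}4(2yw-y^2)+O(\kappa^4r^4).$$
Up to $O(\kappa^3)$, the three terms of (8) are thus
$$\operatorname{av}V^{gS}\chi_0=3\,\mathbf E\sum c_{abb}\,y\sin\kappa(w_b-w_a)=-3\kappa\,\mathbf E\sum c_{abb}yw_a,$$
$$\operatorname{av}V^S\chi^g=\kappa M_0\Big(2\bar\tau\delta-\mathbf E\sum c_{bb}y^2\Big),\qquad\operatorname{av}V_1^g\chi^S=-2\kappa M_0\bar\tau\delta.$$
The terms in $\delta$ cancel, so (8) equals $\kappa\Theta+O(\kappa^3)$, where
$$\Theta=-3\,\mathbf E\sum c_{abb}yw_a-M_0\,\mathbf E\sum c_{bb}y^2.$$

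*Identification of $\Theta$.* For fitness values $u$, a cycle of $\mathcal{GA}_\nu$ has density $E_\zeta\Lambda(u+\sqrt\nu\zeta)$ with respect to the neutral law of $\mathcal{GA}$. Its mean neutral length $\bar\tau_\nu$ equals its neutral second moment of $y$, since $\Sigma=I$. Taylor's formula, with remainders controlled as in Lemma 4.1, gives
$$\bar\tau_\nu=\mathbf E\big[y^2E_\zeta\Lambda(\sqrt\nu\zeta)\big]=\bar\tau+\nu\,\mathbf E\sum c_{bb}y^2+o(\nu),$$
$$\bar\tau_\nu M_\nu=-\mathbf E\sum_ayw_aE_\zeta\partial_a\Lambda(\sqrt\nu\zeta)=\bar\tau M_0-3\nu\,\mathbf E\sum c_{abb}yw_a+o(\nu).$$
Dividing gives $M_\nu=M_0+\nu\Theta/\bar\tau+o(\nu)$. By Lemma 4.3, $\Theta=-(K-1)\bar\tau$, which proves (7). □

### 6.3 Convex Combinations Are Ratchets

**PROPOSITION 6.2.** *For $\mathcal{SA}_\beta$, the form $\Gamma$ vanishes. Every proper convex combination of two annealers is a ratchet.*

PROOF. For $\mathcal{SA}_\beta$ on $\varepsilon\psi$, consider the law of a founder $z$ in the period cell and its step $y$ with density proportional to
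$$e^{-\beta\varepsilon\psi(z)}A_\beta(\varepsilon D_y\psi(z))\,e^{-|y|^2/2}.$$
It is invariant under $(z,y)\mapsto(z+y,-y)$. So it is stationary and has mean step zero, and (6) gives $\Gamma=0$.

For a proper combination, let $\beta=\alpha\beta_1+(1-\alpha)\beta_2$ and $\omega=\alpha\beta_1^3+(1-\alpha)\beta_2^3-\beta^3$. Strict convexity gives $\omega>0$. Since
$$A_\beta(\Delta)=\tfrac12-\tfrac{\beta}{4}\Delta+\tfrac{\beta^3}{48}\Delta^3+O(\Delta^5),$$
the combination has the same neutral law, $\Lambda_1$ and $\Lambda_2$ as $\mathcal{SA}_\beta$. Writing $\xi_t$ for the proposed steps, its $\Lambda_3$ exceeds that of $\mathcal{SA}_\beta$ by
$$\frac\omega{24}\Big((D_{\xi_\tau}\psi)^3-\sum_{t<\tau}(D_{\xi_t}\psi)^3\Big).$$
Here $\bar\tau=2$, and $y=\xi_\tau$ is centered and independent of the rejected proposals. Hence
$$\Gamma(\psi)=\frac\omega{48}\,E\big[\xi\,\operatorname{av}(D_\xi\psi)^3\big],\qquad\xi\sim\mathcal N(0,I).$$
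For $\psi=\cos z_j+\sin2z_j$, one has $\operatorname{av}(D_\xi\psi)^3=-3\sin\xi_j+\frac32\sin2\xi_j$. Since $E[\xi_j\sin k\xi_j]=ke^{-k^2/2}$, it follows that $\Gamma_j(\psi)=\frac\omega{16}(e^{-2}-e^{-1/2})\ne0$. □

### 6.4 Arbitrary Dynamics

**LEMMA 6.3.** *For a ratchet, there is an affine map $\mathbf b\mapsto\psi_{\mathbf b}$ from $\mathbb R^d$ to real trigonometric polynomials of period $P$ such that $\Gamma(\psi_{\mathbf b})=\mathbf b$.*

PROOF. Extend $\Gamma$ to a symmetric complex trilinear form. By translation invariance, it vanishes on three Fourier modes unless their frequencies sum to zero.

Fix $j$ and put $t=2\pi z_j/P$. Constants do not affect $\Gamma$, so $\Gamma_j$ is nonzero on some triple of nonconstant modes in $t$. After conjugation, the triple is $e^{ikt},e^{ilt},e^{-i(k+l)t}$ with $k,l>0$. Consider
$$\cos kt+\cos lt+s\cos\big((k+l)t+\phi\big).$$
No triple containing two or more of the frequencies $\pm(k+l)$ sums to zero. Hence $\Gamma_j$ of this function is affine in $s$, and its slope is nonzero for a suitable phase $\phi$. Choose $s$, affine in $\mathbf b_j$, so that the value is $\mathbf b_j$.

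Add these functions over $j$. There are no cross terms, because three nonzero frequencies on coordinate axes can sum to zero only if they lie on the same axis. □

**LEMMA 6.4.** *Fix a ratchet and a Lipschitz field $\mathbf b_0$ on $X$. For all small $\sigma$ and $\varepsilon$, there is a Lipschitz surrogate of accuracy $C\varepsilon$ whose error has a corrector with*
$$\|\chi\|+[\chi]\le C\varepsilon,\qquad v(z)=\varepsilon^3\bar\tau\,\mathbf b_0(\sigma z)+O(\varepsilon^4+\varepsilon\sigma).$$

PROOF. Choose $k_\sigma\in[0,P)$ with $1/\sigma+k_\sigma\in P\mathbb Z$, and let $\Psi_x=\psi_{\mathbf b_0(x)}(\cdot+k_\sigma x)$ for $x\in\mathbb R^d$. Then $\Gamma(\Psi_x)=\mathbf b_0(x)$. The map $x\mapsto\Psi_x$ is bounded and Lipschitz in the supremum norm, uniformly in $\sigma$. So are the maps $x\mapsto\chi_k[\Psi_x]$, since each $\chi_k$ of Section 6.1 is a bounded polynomial map of $\psi$. Define
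$$\tilde f(x)=f(x)+\varepsilon\Psi_x(x/\sigma),\qquad\chi(z)=\sum_{k=1}^3\varepsilon^k\chi_k[\Psi_{\sigma z}](z).$$
The choice of $k_\sigma$ makes $\tilde f$ a function on $X$, and the bounds on $\chi$ are immediate.

To compute $v(z)$, freeze the subscript of $\Psi$ at $x=\sigma z$. This changes the error and the corrector at $z+w$ by at most $C\varepsilon\sigma|w|$. By parts 1 and 2 of Lemma 4.1, it changes $v(z)$ by $O(\varepsilon\sigma)$. The frozen residual is given by (6). □

**THEOREM 6.5.** *Let the optimizer be $\mathcal{GA}$, a proper convex combination of two annealers, or any other ratchet. For every $f\in C^2(X)$ and every Lipschitz vector field $\mathbf b$ on $X$, there are Lipschitz surrogates with $\|f_\sigma-f\|\le C\sigma^{1/3}$ on which the runs, from every starting point, have limiting drift $\mathbf b$.*

PROOF. Apply Lemma 6.4 with $\varepsilon=\sigma^{1/3}$ and $\mathbf b_0=\mathbf b+M\nabla f$. The residual is $\sigma\bar\tau\,\mathbf b_0(\sigma z)+O(\sigma^{4/3})$, so Lemma 4.2 applies. □

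For example, $\mathbf b=(K-1)\nabla f$ makes $\mathcal{GA}$ behave in the limit exactly as it would on $-f$, although the surrogates converge uniformly to $f$. The field need not be a gradient, so a static surrogate can also sustain a permanent circulation.

## 7. OPTIMIZATION TIME

The same two correctors determine the cost of errors above the critical scale.

**THEOREM 7.1.** *Fix $f$ and a target $\Omega$. For every ratchet, and in particular for $\mathcal{GA}$ and every proper convex combination of two annealers,*
$$c\,\sigma^{-2}e^{c\varepsilon^3/\sigma}\le T^*(\sigma,\varepsilon)\le C\sigma^{-2}e^{C\varepsilon^3/\sigma}$$
*for all sufficiently small $\sigma>0$ and $\varepsilon\ge0$. The upper bound holds for every smooth optimizer.*

PROOF. *Upper bound.* Since $T^*$ is nondecreasing in $\varepsilon$, assume that $\gamma=\varepsilon^3/\sigma\ge1$. Choose an open ball $\mathbb B(x^*,2\delta)\subset\Omega$. Choose a smooth $\varphi\ge0$ on $X$ with no critical point outside $\mathbb B(x^*,\delta)$. A sum of functions of single coordinates, each with its critical points in a short arc, has this property.

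Given a surrogate, take the corrector of Proposition 5.3 and the process $U_n$ of Lemma 4.2. Then $|U_n-\sigma Z_n|\le C\sigma/\varepsilon\le C\varepsilon^2<\delta$. While $U_n\notin\mathbb B(x^*,\delta)$, the increment $\Delta\varphi$ of $\varphi(U_n)$ satisfies, conditionally on the past,
$$E\Delta\varphi\ge-C\sigma^2\gamma,\qquad E(\Delta\varphi)^2\ge c\sigma^2,\qquad E|\Delta\varphi|^3\le C\sigma^3.$$
Take $\lambda=C'\gamma$ with $C'$ large, and then $\varepsilon$ small, so that $\lambda\sigma=C'\varepsilon^3$ is small. From $e^t\ge1+t+t^2/2+t^3/6$,
$$Ee^{\lambda\Delta\varphi}\ge1+\lambda\sigma^2(-C\gamma+c\lambda-C\lambda^2\sigma)\ge1+\sigma^2.$$
Thus $e^{\lambda\varphi(U_n)}$, which lies in $[1,e^{C\gamma}]$, gains at least $\sigma^2$ per cycle in expectation until $U_n$ enters the ball. By optional stopping, the first $n\ge1$ with $U_n\in\mathbb B(x^*,\delta)$ has mean at most $1+\sigma^{-2}e^{C\gamma}$. That founder is a population member in $\Omega$. Cycles have bounded conditional mean length, so the upper bound follows.

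*Lower bound.* Choose a ball $\mathbb B(\bar x,5\delta)$ disjoint from $\Omega$, with $\delta<1/10$. Let $\varphi$ be smooth, equal to $|x-\bar x|^2$ on $\mathbb B(\bar x,3\delta)$, and at least $4\delta^2$ outside $\mathbb B(\bar x,2\delta)$. Apply Lemma 6.4 with $\mathbf b_0=-\nabla\varphi$ and amplitude $\varepsilon'=\varepsilon/C$, so that the surrogate has accuracy $\varepsilon$. Now put $\gamma=\varepsilon'^3/\sigma$ and $\lambda=c'\gamma$.

Because $\lambda\sigma$ is small and $r$ has an exponential moment, Lemma 4.2 gives
$$Ee^{\lambda\Delta\varphi}\le1+\lambda\sigma^2\Big(-\gamma\bar\tau|\nabla\varphi(U_n)|^2+C(1+\gamma\varepsilon+\lambda)\Big).$$
Take $c'$ and $\varepsilon$ small, and suppose that $\gamma$ exceeds a large constant $\gamma_0$. The bracket is then negative when $\delta\le|U_n-\bar x|<2\delta$, and it is always at most $C\gamma$.

Let $n^*$ be the first $n$ with $|U_n-\bar x|\ge2\delta$. Before $n^*$, the process $e^{\lambda\varphi(U_n)}$ gains at most $C\gamma^2\sigma^2e^{\lambda\delta^2}$ per cycle in expectation. For $x_0\in\mathbb B(\bar x,\delta/2)$, optional stopping and Markov's inequality give
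$$P(n^*\le n)\le e^{-3\lambda\delta^2}(1+C\gamma^2\sigma^2n).$$
A cycle begun before $n^*$ can reach $\Omega$ only if $r\ge c/\sigma$. The probability that this happens within $n$ cycles is at most $Cne^{-c/\sigma}$.

Take $n=\lfloor\sigma^{-2}e^{\lambda\delta^2}\rfloor$. The first probability is at most $1/4$ for large $\gamma_0$. The second is at most $1/4$ for small $\varepsilon$ and $\sigma$, since $\lambda\le\varepsilon^3/\sigma$. Hence $P(T>n)\ge1/2$ on a set of starting points of fixed positive measure, which proves the lower bound when $\gamma>\gamma_0$.

When $\gamma\le\gamma_0$, only $T^*\ge c\sigma^{-2}$ is needed. Take $\tilde f=f$. By Theorem 5.4, $\liminf\sigma^2E[T\mid x_0]>0$ for each $x_0\in\mathbb B(\bar x,\delta)$, and Fatou's lemma completes the proof. □

Thus, for a ratchet, the worst-case time is polynomial in $1/\sigma$ exactly when $\varepsilon^3=O(\sigma\log(1/\sigma))$. A single annealer behaves differently, by the standard comparison of Dirichlet forms [8, 14].

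**PROPOSITION 7.2.** *For $\mathcal{SA}_\beta$ and all $\varepsilon\le1$, one has $T^*(\sigma,\varepsilon)\le C\sigma^{-2}$.*

PROOF. The current point is a Markov chain reversible for $\mu\propto e^{-\beta\tilde f}dx$. This density and the acceptance probabilities lie between positive constants. The Gaussian walk on $X$ has spectral gap $1-e^{-2\pi^2\sigma^2}$, and a function $g$ that vanishes on $\Omega$ has variance at least $|\Omega|\int g^2dx$ under the uniform law. Hence the Dirichlet form of the annealer at such a $g$ is at least $c\sigma^2\int g^2d\mu$.

The kernel killed on $\Omega$ is self-adjoint and preserves positivity, so its norm is at most $1-c\sigma^2$. Therefore $P(T>n)\le C(1-c\sigma^2)^n$, and summation gives the result. □

## 8. DISCUSSION AND FUTURE WORK

For the algorithms studied here, the expectation in [13] that continuous optimizers tolerate surrogates holds over a range far wider than a step-by-step estimate gives. Continuity does not determine where that range ends. Two annealers and their midpoint are equally smooth, yet at a small fixed accuracy the annealers need $O(\sigma^{-2})$ generations and the midpoint may need $e^{c/\sigma}$. The difference lies in the cubic form $\Gamma$, which detailed balance forces to vanish. Thus $\Gamma$ offers a concrete test for a proposed combination of optimizers.

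The results have definite limits. They concern static surrogates and a small, fixed mutation strength. The constants depend on $d$ and $K$, and the dependence on $K$ is poor because the proof waits for the whole population to share one parent. Rank-based selection and the Metropolis rule $\min(1,e^{-\beta\Delta})$ violate (S2) and are not covered. The threshold for growing populations, for bit strings of growing length, and for surrogates retrained during the run remains to be determined.

## 9. CONCLUSION

A real-coded genetic algorithm with proportional selection responds to the true fitness at order $\sigma$ and, in the long run, to a surrogate error at order at most $\varepsilon^3$, a rate that suitable errors attain. The ratio $\varepsilon^3/\sigma$ therefore decides whether a surrogate is guaranteed to preserve the dynamics, and it gives the exponent of the worst-case slowdown up to a constant factor.
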